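# A Short Proof of Convergence for Randomized Stochastic Approximation under Almost Arbitrary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—Granichin's theorem (2002) asserts the consistency of three randomized algorithms for minimizing a smooth, strongly convex mean-risk functional when the disturbances are square-integrable and independent of the test perturbation. As printed, the theorem is false: its step-size condition is too weak, and its two-measurement algorithms need a projection or a growth bound. We show this by examples and give a short proof of the theorem with these two corrections. One inequality and one supermartingale yield convergence both in the mean square and with probability 1 for all three algorithms. The original summability condition on the bias is not needed.

## 1. INTRODUCTION

Averaging does not remove an observation error that has an unknown mean or is chosen by an opponent. Randomization can remove it. The experimenter shifts the measurement point in a random direction and multiplies the result by a centered function of that direction. Every error independent of the direction then has zero mean effect on the estimate.

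Algorithms with such a *test perturbation* were studied in [2–6]. Granichin [1, Theorem 1] stated their consistency for a general mean-risk functional. His proof treats one of three algorithms and leaves the other two to analogy. It estimates the second moment and the bias by separate calculations and splits the bias term by Young's inequality. It then invokes the Robbins–Siegmund theorem [7] for one mode of convergence and a lemma on numerical sequences [8] for the other. Later analyses of related problems have the same components. Akhavan, Pontil, and Tsybakov [9] derive bounds in expectation from a bias lemma and a second-moment lemma. Karandikar and Vidyasagar [10] derive convergence with probability 1 from such estimates through an extension of [7].

In this paper, the error is measured by the squared distance to a small ball around the minimum point. Outside the ball the drift eventually exceeds the bias, and inside it the bias is multiplied by zero. Hence the basic inequality has no bias term to split or to sum. A single Taylor expansion gives this inequality for all three algorithms, and a single supermartingale, built without stopping times, gives both modes of convergence. The only limit theorem we quote is that a nonnegative supermartingale has a finite limit with probability 1.

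These devices have precedents. That a vanishing bias need not be summable is known from Dvoretzky's theorem [11]. The squared distance to a ball belongs to that circle of ideas (see also [7]), and Liu, Xie, and Zhang [12] recently used it for scalar processes with pathwise bounds on the increments. Normalization by a product comes from [7, 13].

The statement in [1] cannot be proved literally, because both of its assertions have counterexamples (Section 5). Theorem 1 below contains everything that the argument of [1] establishes. It also covers the two algorithms left to analogy, under a projection or a growth bound, and gives a conclusion that holds with no correction at all.

## 2. THE PROBLEM AND ASSUMPTIONS

At points $x_n\in\mathbb R^r$ of our choice we observe
$$y_n=F(w_n,x_n)+v_n .$$
Here $F$ is measurable and differentiable in its second argument, the random vectors $w_n$ have a common distribution $\mathrm P_w$ with bounded support $\mathbb W$, and the $v_n$ are disturbances. The problem is to estimate the minimum point $\theta^*$ of
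$$f(x)=\int F(w,x)\,\mathrm P_w(dw).$$
The assumptions on the functions are those of [1]. All gradients are taken with respect to $x$.

**SA.1.** For some $\mu>0$ and all $x$,
$$\langle x-\theta^*,\nabla f(x)\rangle\ge\mu\|x-\theta^*\|^2 .$$

**SA.2.** For some $A$, all $w\in\mathbb W$, and all $x,x'$,
$$\|\nabla F(w,x)-\nabla F(w,x')\|\le A\|x-x'\| .$$
For each $x$, the functions $F(\cdot,x)$ and $\nabla F(\cdot,x)$ are bounded on $\mathbb W$.

## 3. TEST PERTURBATION AND THE THREE ALGORITHMS

Let $\Delta_n\in\mathbb R^r$ be independent random vectors. Let $\mathcal K_n:\mathbb R^r\to\mathbb R^r$ be kernels that vanish outside a ball $\|x\|\le R$ and satisfy
$$\mathrm E\,\mathcal K_n(\Delta_n)=0,\qquad \mathrm E\,\mathcal K_n(\Delta_n)\Delta_n^{\mathrm T}=\mathrm I,\qquad \sup_n\mathrm E\|\mathcal K_n(\Delta_n)\|^2<\infty. \tag{1}$$
As in the proof in [1], the bound on the supports is uniform in $n$.

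Fix $\theta_0$ and positive numbers $\alpha_n,\beta_n$, and put $\gamma_n=\alpha_n/\beta_n$. Let $\mathcal P_n$ be the projection onto a closed convex set $\Theta_n$, where $\theta^*\in\Theta_n$ for all large $n$. The choice $\Theta_n=\mathbb R^r$ is allowed. The estimates are
$$\theta_n=\mathcal P_n\bigl(\theta_{n-1}-\gamma_n\mathcal K_n(\Delta_n)Y_n\bigr), \tag{2}$$
with one of the following choices.

| Algorithm | Measurement points | $Y_n$ |
|---|---|---|
| I | $x_n=\theta_{n-1}+\beta_n\Delta_n$ | $y_n$ |
| II | $x_{2n}=\theta_{n-1}+\beta_n\Delta_n,\quad x_{2n-1}=\theta_{n-1}-\beta_n\Delta_n$ | $(y_{2n}-y_{2n-1})/2$ |
| III | $x_{2n}=\theta_{n-1}+\beta_n\Delta_n,\quad x_{2n-1}=\theta_{n-1}$ | $y_{2n}-y_{2n-1}$ |

In every case, with $j$ running over the one or two measurements of step $n$,
$$Y_n=\sum_j\lambda_jy_j,\qquad x_j=\theta_{n-1}+t_j\beta_n\Delta_n,\qquad |\lambda_j|,|t_j|\le1,\qquad\sum_j\lambda_jt_j=1. \tag{3}$$

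Algorithm I goes back to [2, 3], algorithm II to [14, 3, 5], and algorithm III to [6]. The theorem of [1] concerns algorithm I with bounded sets $\Theta_n$ and algorithms II and III without projection. They are numbered (5), (2), and (3) there.

## 4. CONVERGENCE IN THE MEAN SQUARE AND WITH PROBABILITY 1

For algorithm I, put $\bar v_n=v_n$ and $\bar w_n=w_n$. For algorithms II and III, put $\bar v_n=v_{2n}-v_{2n-1}$ and $\bar w_n=(w_{2n},w_{2n-1})$. Let $\mathrm E_n$ denote conditional expectation given $\mathcal F_n=\sigma(\theta_0,\dots,\theta_n)$, and let $s_n=\mathrm E_{n-1}\bar v_n^2$.

We understand the independence hypotheses of [1] jointly, as its proof does, and use only the following part of them.

**SA.3.** The vector $\Delta_n$ is independent of $(\theta_0,\dots,\theta_{n-1},\bar w_n,\bar v_n)$, the vector $\bar w_n$ is independent of $\mathcal F_{n-1}$, and $\mathrm E\bar v_n^2\le\sigma_n^2<\infty$.

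The next condition defines the numbers $d_n$.

**SA.4.** One of two cases holds.

- The sets $\Theta_n$ are bounded, and $d_n=\operatorname{diam}\Theta_n$.
- Algorithm II or III is used without projection, $d_n=1$, and for some $B$ and all $n,x$,
$$\mathrm E\bigl(F(w_{2n},x)-F(w_{2n-1},x)\bigr)^2\le B(1+\|x\|^2). \tag{4}$$

Write $a_+=\max(a,0)$. Call a sequence of numbers $c_n\ge0$ *negligible* if $\sum_n(c_n-\delta\alpha_n)_+<\infty$ for every $\delta>0$. This holds if $c_n=o(\alpha_n)$, and also if $\sum_nc_n<\infty$.

**Theorem 1.** *Assume* SA.1–SA.3 *and* (1), *and let $\sum_n\alpha_n=\infty$, $\alpha_n\to0$, and $\beta_n\to0$. Then the following hold for each of algorithms* I–III.

(a) *If* SA.4 *holds and $\gamma_n^2(1+d_n^2+\sigma_n^2)$ is negligible, then $\mathrm E\|\theta_n-\theta^*\|^2\to0$.*

(b) *If* SA.4 *holds, $\gamma_n^2d_n^2$ is negligible (in particular, under the conditions of* (a)*), and*
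$$\sum_n\gamma_n^2(1+s_n)<\infty\quad\text{with probability 1}, \tag{5}$$
*then $\theta_n\to\theta^*$ with probability* 1.

(c) *If* (5) *holds, then with probability* 1 *the sequence $\theta_n$ either converges to $\theta^*$ or is unbounded.*

The Appendix contains the proof. The hypotheses differ from those printed in [1] in three respects.

*Step sizes.* The printed condition is $\gamma_n^2(1+d_n^2+\sigma_n^2)=o(1)$. The last steps of the proof in [1] need this quantity to be small relative to $\alpha_n$, and part (a) includes the case $o(\alpha_n)$. Examples 1 and 3 show that the printed condition suffices for neither assertion. If $d_n$ is bounded, however, (5) already makes $\gamma_n^2d_n^2$ negligible, so part (b) then needs no correction of the step sizes.

*Growth.* Condition (4) is absent from [1], and Example 2 shows that it cannot be dropped. It holds for the additive model $F(w,x)=f(x)$, for $F(w,x)=\frac12\|x-\theta^*-w\|^2$, and whenever $w_{2n}=w_{2n-1}$. With projection onto bounded sets, none of the three algorithms needs it.

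*Bias.* For convergence with probability 1, [1] also assumes $\sum_n\alpha_n\beta_n^2<\infty$. We do not. For instance, if $d_n$ and $\sigma_n$ are bounded, we may take $\alpha_n=1/n$ and $\beta_n^2=1/\ln(n+1)$.

Part (c) holds under the printed hypotheses without either correction. Thus the printed assertion on convergence with probability 1 can fail only through unbounded trajectories.

## 5. EXAMPLES OF NONCONVERGENCE

In all three examples, $f(x)=\|x\|^2/2$, the vector $\Delta_n$ is uniform on $\{-1,1\}^r$, and $\mathcal K_n(\Delta_n)=\Delta_n$.

**Example 1 (the step-size condition, mean square).** Take algorithm II without projection, with $r=1$, $F=f$, $v_k=(-1)^k$, and $\alpha_n=\beta_n^2=1/n$. Then $\gamma_n^2(1+d_n^2+\sigma_n^2)=6/n\to0$, so the printed conditions for mean-square convergence hold, as does (4). The recursion is
$$n\theta_n=(n-1)\theta_{n-1}-\sqrt n\,\Delta_n .$$
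Hence $\mathrm E\theta_n^2=(n+1)/(2n)\to1/2$. In particular, $o(\alpha_n)$ cannot be weakened even to $O(\alpha_n)$.

In the next two examples, $v_n=0$, $\alpha_n=1/n$, and $\beta_n=n^{-1/4}$. Both satisfy all the printed hypotheses of [1], including the two summability conditions.

**Example 2 (the growth condition).** Take algorithm II or III without projection, with $r=1$ and $F(w,x)=wx^2$. Let the $w_{2n}$ be independent and uniform on $\{0,1\}$, and let $w_{2n-1}=1-w_{2n}$. If $|\theta_{n-1}|\ge24n$, then $|Y_n|\ge(|\theta_{n-1}|-1)^2/2\ge\theta_{n-1}^2/8$. Since $\gamma_n\ge1/n$,
$$|\theta_n|\ge\frac{\theta_{n-1}^2}{8n}-|\theta_{n-1}|\ge2|\theta_{n-1}| .$$
Thus $\theta_0=24$ gives $|\theta_n|\ge24\cdot2^n$ on every trajectory. If instead all the $w_k$ are independent, the same bound holds at step $n$ with probability at least $2^{-n}$, and still $\mathrm E\theta_n^2\to\infty$. Lauand and Meyn [15, Proposition 1] give such a doubling argument for the one-measurement algorithm without projection.

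**Example 3 (the step-size condition, probability 1).** Take algorithm I with $r=7$, $F=f$, and $\Theta_n=\{\|x\|\le n^{2/3}\}$. Then $\gamma_n^2d_n^2=4n^{-1/6}\to0$. Number the steps from a large index $N$ and start with $\|\theta_N\|=N^{2/3}$. As in the usual test for transience (cf. [16]), consider a negative power of the norm, $W_n=n^{4/3}\|\theta_n\|^{-4}$.

Suppose that $W_{n-1}<1$. Write $\theta=\theta_{n-1}$, $h=\gamma_n\|\theta\|/2$, and $\zeta=\langle\theta,\Delta_n\rangle/\|\theta\|$. Then
$$\tfrac13n^{-5/12}\le h\le n^{-1/12},\qquad \mathrm E_{n-1}\zeta=0,\qquad \mathrm E_{n-1}\zeta^2=1 .$$
The new point before projection is $\theta'=\theta-\|\theta\|(h+O(1/n))\Delta_n$, so
$$\|\theta'\|^2/\|\theta\|^2=1-2h\zeta+7h^2+O(1/n).$$
All implied constants are absolute. From $(1+x)^{-2}=1-2x+3x^2+O(|x|^3)$ we obtain, for large $N$,
$$\mathrm E_{n-1}\,n^{4/3}\|\theta'\|^{-4}=W_{n-1}\bigl(1-2h^2+O(h^3+1/n)\bigr)\le W_{n-1}.$$
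Since $\|\theta_n\|=\min(\|\theta'\|,n^{2/3})$, it follows that $\mathrm E_{n-1}W_n\le W_{n-1}+n^{-4/3}$ on $\{W_{n-1}<1\}$. Let $\tau$ be the first index with $W_\tau\ge1$. For large $N$ and all $n\ge N$,
$$\mathrm P(\tau\le n)\le\mathrm EW_{\min(n,\tau)}\le\sum_{k\ge N}k^{-4/3}\le\tfrac12 .$$
Hence, with probability at least $1/2$, we have $\|\theta_n\|>n^{1/3}$ for all $n\ge N$.

## 6. CONCLUSIONS

The consistency of these algorithms rests on two cancellations. The centered kernel removes from the mean step everything that does not depend on the test perturbation, and a small ball around the minimum absorbs the bias. What remains is to compare the second moment of a step with the drift. Both corrections to the original statement concern this comparison.

## APPENDIX

**Lemma.** *Let $\mu,\alpha_n>0$ and $\sum_n\alpha_n=\infty$. Let $X_n\ge0$ be $\mathcal F_n$-measurable and $b_n\ge0$ be $\mathcal F_{n-1}$-measurable, both finite. If*
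$$\mathrm E_{n-1}X_n\le(1-\mu\alpha_n)X_{n-1}+b_n(1+X_{n-1}),\qquad n>N,$$
*then $X_n\to0$ almost surely on the event $\{\sum_nb_n<\infty\}$.*

**Proof.** The variables $S_n=1+X_n+\mu\sum_{k=N+1}^n\alpha_kX_{k-1}$ satisfy $\mathrm E_{n-1}S_n\le(1+b_n)S_{n-1}$. Therefore $S_n\big/\bigl(S_N\prod_{k=N+1}^n(1+b_k)\bigr)$ is a nonnegative supermartingale starting from 1, and it has a finite limit. On the given event the product converges, and hence so does $S_n$. Then $\sum_k\alpha_kX_{k-1}<\infty$ and $X_n$ converges. Its limit is zero because $\sum_k\alpha_k=\infty$. ∎

**Proof of Theorem 1.** Move the origin to $\theta^*$. At step $n$, write $\theta=\theta_{n-1}$ and $K=\mathcal K_n(\Delta_n)$. The letter $C$ denotes nonrandom constants independent of $n$.

*Step 1. One expansion.* By SA.2,
$$|F(w,x+h)-F(w,x)-\langle\nabla F(w,x),h\rangle|\le A\|h\|^2/2. \tag{6}$$
Integrating over $w$ shows that $\nabla f=\int\nabla F\,d\mathrm P_w$. Also, by SA.2 and (6), $\|\nabla F(w,x)\|\le C(1+\|x\|)$ and $|F(w,x)|\le C(1+\|x\|^2)$.

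Applying (6) to (3) gives
$$Y_n=U+\beta_n\Delta_n^{\mathrm T}G+\rho,\qquad|\rho|\le A\beta_n^2\|\Delta_n\|^2,$$
where
$$U=\sum_j\lambda_j\bigl(F(w_j,\theta)+v_j\bigr),\qquad G=\sum_j\lambda_jt_j\nabla F(w_j,\theta).$$
By SA.3, $\Delta_n$ is independent of $(\mathcal F_{n-1},U,G)$, and $\mathrm E_{n-1}G=\nabla f(\theta)$. Multiply the expansion by $K$ and use (1), noting that $\|\Delta_n\|\le R$ whenever $K\ne0$. For every $n$, this gives
$$\|\mathrm E_{n-1}KY_n-\beta_n\nabla f(\theta)\|\le C\beta_n^2,\qquad \mathrm E_{n-1}\|KY_n\|^2\le C\bigl(1+\|\theta\|^2+\mathrm E_{n-1}U^2\bigr). \tag{7}$$

*Step 2. Distance to a ball.* Fix $\varepsilon\in(0,1]$ and put
$$V_n=(\|\theta_n\|-\varepsilon)_+^2,\qquad\text{so that}\qquad\|\theta_n\|^2\le2V_n+2\varepsilon^2 .$$
Consider $n$ so large that $0\in\Theta_n$, $4\mu\alpha_n\le1$, and $C\beta_n\le\mu\varepsilon$ for the constant in (7).

Let $p$ be the point of the ball $\|x\|\le\varepsilon$ nearest to $\theta$, and let $z=\theta-p$. Then $\|z\|^2=V_{n-1}$. Either $z=0$, or $z$ is a positive multiple of $\theta$ and $\|\theta\|=\|z\|+\varepsilon$. In both cases, SA.1 and (7) give
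$$\langle z,\gamma_n\mathrm E_{n-1}KY_n\rangle\ge\alpha_n\|z\|\bigl(\mu\|z\|+\mu\varepsilon-C\beta_n\bigr)\ge\mu\alpha_nV_{n-1}.$$
The projection $\mathcal P_n$ does not increase norms and $\|p\|\le\varepsilon$, so $V_n\le\|z-\gamma_nKY_n\|^2$. Expand this square and use (7) with the bound $\mathrm E_{n-1}U^2\le C(1+s_n+V_{n-1}^2)$, which follows from the quadratic growth of $F$. We obtain
$$\mathrm E_{n-1}V_n\le(1-2\mu\alpha_n)V_{n-1}+C\gamma_n^2\bigl(1+s_n+(1+D_n)V_{n-1}\bigr) \tag{8}$$
with $D_n=V_{n-1}$.

Under SA.4, inequality (8) also holds with $D_n=d_n^2$. In case (4), this follows from $\mathrm E_{n-1}U^2\le C(1+s_n+V_{n-1})$. For bounded sets, it is immediate when $V_{n-1}\le2d_n^2$, and otherwise $V_n\le d_n^2\le V_{n-1}/2\le(1-2\mu\alpha_n)V_{n-1}$.

*Step 3. Passage to the limit.* By (8), the lemma applies to $X_n=V_n$ with
$$b_n=C\gamma_n^2(1+s_n)+(C\gamma_n^2d_n^2-\mu\alpha_n)_+\quad\text{in (b)},\qquad b_n=C\gamma_n^2(1+s_n+V_{n-1})\quad\text{in (c)}.$$
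The series $\sum_nb_n$ converges on almost every trajectory in (b), and on almost every bounded trajectory in (c). On almost all of these trajectories, $\limsup_n\|\theta_n\|\le\varepsilon$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves (b) and (c).

For (a), put $u_n=\mathrm EV_n$. These numbers are finite, either because $\Theta_n$ is bounded or by induction from (4) and (7). By negligibility, $C\gamma_n^2(1+d_n^2+\sigma_n^2)\le\varepsilon\mu\alpha_n+q_n$ with $q_n\ge0$ and $\sum_nq_n<\infty$. Taking expectations in (8) and using $\varepsilon\le1$, we get
$$u_n-\varepsilon\le(1-\mu\alpha_n)(u_{n-1}-\varepsilon)+q_n(1+u_{n-1}).$$
The lemma applies to the nonrandom sequence $X_n=(u_n-\varepsilon)_+$ with $b_n=2q_n$, and gives $\limsup_nu_n\le\varepsilon$. Hence $\limsup_n\mathrm E\|\theta_n\|^2\le4\varepsilon$. Since $\varepsilon$ is arbitrary, (a) follows. ∎
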